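\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\CKA}{\mathrm{CKA}}
\newcommand{\GC}{\mathsf C}
\newcommand{\Al}{\mathsf A}

\title{Gaussian RBF CKA at Large Bandwidths\\ When the Sample Grows First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed data set, Gaussian Centered Kernel Alignment (CKA) tends to linear CKA as the bandwidth grows. We determine what happens if the number of examples tends to infinity first. For inputs of infinite variance, under two mild conditions, the limit exists for all tail-retaining ReLU layers if and only if the input is regularly varying, with an index $\alpha\in(0,2]$. For $\alpha<2$ the limit is an explicit nonlinear measure of dependence between extremes. Finite samples display it as a plateau that ends at the representation eccentricity.
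\end{abstract}

\section{Introduction}

CKA~\cite{Cortes} normalizes the Hilbert--Schmidt Independence Criterion (HSIC)~\cite{Gretton}, and has become a standard way of comparing the layers of neural networks~\cite{Kornblith}. It is usually computed with a linear or a Gaussian RBF kernel. Alvarez~\cite{Alvarez} proved that the two choices agree in the limit of large bandwidth $\sigma$, whatever the relative rates at which the two Gaussian bandwidths grow. He proposed the eccentricity $\rho$, the ratio of maximum to median distance, as the bandwidth at which agreement sets in. Related limits are known for kernel matrices~\cite{Barthelme}, HSIC~\cite{Amblard}, and the Gaussian feature embedding and kernel PCA~\cite{Alvarez26}.

The results of~\cite{Alvarez,Alvarez26} concern a fixed set of $N$ examples. If examples are drawn from an unbounded distribution, then $\rho$ grows with $N$, and those results say nothing about the widening range $1\ll\sigma\ll\rho$. We ask what Gaussian CKA measures in that range, which amounts to letting $N\to\infty$ before $\sigma\to\infty$. The question is prompted by the balloon data set in~\cite{Alvarez}, which has a few outlying examples and the largest eccentricity in that study. Its gap between Gaussian and linear CKA is nearly constant over about six octaves of bandwidth before it begins to decay.

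With finite variance, the order of the limits is immaterial. With infinite variance, we obtain the following picture.
\begin{itemize}
\item If the input is regularly varying with index $\alpha\in(0,2]$, the limit exists and has an explicit form. For $\alpha<2$ it vanishes exactly when the two representations are never extreme together. Conversely, under two mild conditions, existence of the limit for ReLU layers forces regular variation (Theorem~\ref{thm:main}).
\item A positive limit that ignores the relative rates of the bandwidths requires finite variance (Theorem~\ref{thm:linear}). Doubling one bandwidth stops mattering in exactly two cases: the condition of the central limit theorem, and slowly varying tails (Theorem~\ref{thm:doubling}).
\item For $\alpha<2$, sample CKA stays near the population limit throughout $1\ll\sigma\ll\rho$. For $\sigma\gg\rho$ it is near linear CKA, which can remain random as $N\to\infty$ (Theorem~\ref{thm:sample}).
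\end{itemize}
For example, compare a Cauchy feature with the average of that feature and an independent copy. Taking $\sigma\to\infty$ first gives the arcsine distribution on $[0,1]$. Taking $N\to\infty$ first gives the constant $0.421\ldots$

Several ingredients are classical. We use the characteristic-function form of HSIC and distance covariance~\cite{Feuerverger,Szekely}, and kernels anchored at a base point~\cite{Sejdinovic}. Our limit is a normalized mean square of the codifference of a stable law~\cite{ST}. The random limit of linear CKA follows by the point-process method of~\cite{DavisResnick}. Sensitivity of CKA to outliers is studied in~\cite{Davari}. In extreme value theory, distance covariance has been used to select thresholds~\cite{WanDavis}, correlations of extremes have been defined directly~\cite{KimKokoszka,Broadhead}, and regular variation has been characterized through tails of projections~\cite{Basrak}. To our knowledge, earlier work neither identifies the heavy-tailed limit of Gaussian CKA nor infers the form of a distribution's tail from convergence of alignment scores.

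\section{Background and notation}

\subsection{Feature representations}
The input is a random vector $Z\in\R^d$. Representations are nonconstant random vectors $X\in\R^p$, $Y\in\R^q$ on the same probability space. A prime on a random vector denotes an independent copy. Dimensions are fixed, and constants $c,C>0$ may depend on them and on the distributions. We write $u\asymp v$ if $c\le u/v\le C$ for large arguments.

A \emph{layer} is a continuous map $f:\R^d\to\R^p$ with $f(\lambda z)=\lambda f(z)$ for $\lambda\ge0$. It is determined by its values on the unit sphere $S$. A \emph{ReLU layer} is a layer computed by a bias-free ReLU network of any depth. Corollary~\ref{cor:center} will show that biases do not affect the population limits.

\subsection{Alignment and CKA}
For square-integrable random vectors $U,V$ in Hilbert spaces, let $\|U\|_2^2=\E\|U\|^2$ and
\begin{equation}\label{eq:align}
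[U,V]=\|\E\,U\otimes V\|_{\rm HS}^2=\E\,\langle U,U'\rangle\langle V,V'\rangle,
\qquad
\Al(U,V)=\frac{[U,V]}{\sqrt{[U,U]\,[V,V]}} .
\end{equation}
Thus $\Al\in[0,1]$ is the cosine between the kernels $\langle U,U'\rangle$ and $\langle V,V'\rangle$ in $L^2(\Prob\otimes\Prob)$. We set $\Al=0$ if one of them vanishes. CKA is $\Al(U-\E U,V-\E V)$. When $\Prob$ is the empirical measure of a sample, this is the quantity studied in~\cite{Alvarez}.

We write $\GC(X,Y)$ for population CKA with the kernel $k(x,x')=e^{-|x-x'|^2/2}$ on both sides. Bandwidths $a,b$ then give $\GC(X/a,Y/b)$. The convention of~\cite{Alvarez,Kornblith} is $a=d_X\sigma$, $b=d_Y\sigma$, where $d_X,d_Y$ are median distances. Any such fixed factors can be absorbed into the layers.

\subsection{Gaussian features}
Put $\omega(r)=1-e^{-r^2/2}$. Then
\begin{equation}\label{eq:omega}
2\omega(r)\le r^2,\qquad
\min(1,\lambda^2)\,\omega(r)\le\omega(\lambda r)\le\max(1,\lambda^2)\,\omega(r),\qquad
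\omega(\sqrt2\,r)=2\omega(r)-\omega(r)^2 .
\end{equation}
CKA is unchanged if we subtract from the Gaussian feature map its value at the origin. This gives
\[
F(x)=\Big(-\omega(|x|),\ e^{-|x|^2/2}x,\ e^{-|x|^2/2}\frac{x^{\otimes2}}{\sqrt{2!}},\ \dots\Big),
\qquad
k^\circ(x,x'):=\langle F(x),F(x')\rangle=1+k(x,x')-k(x,0)-k(0,x').
\]
We identify $x$ with $(0,x,0,\dots)$. Then $F(0)=0$, and
\begin{equation}\label{eq:F}
\|F(x)-F(x')\|^2=2\omega(|x-x'|)\le|x-x'|^2,\qquad \|F(x)-x\|\le|x|^2 .
\end{equation}
The last bound holds because $\|F(x)-x\|^2=2\omega(|x|)+|x|^2-2|x|^2e^{-|x|^2/2}\le2|x|^2\omega(|x|)$. We use three measures of the size of $X$ at bandwidth $\sigma$:
\[
w_X(\sigma)=\E\,\omega(|X|/\sigma),\qquad
m_X(\sigma)=\E\,\omega(|X|/\sigma)^2,\qquad
h_X(\sigma)=[F(X/\sigma),F(X/\sigma)]^{1/2}.
\]
As $\sigma\to\infty$, the product $\sigma^2w_X(\sigma)$ increases to $\E|X|^2/2$.

\subsection{Tails}\label{sec:tails}
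Let $\mu_\sigma$ be the probability measure on the compact space $[0,\infty]\times S$ defined by
\[
\int\varphi\,d\mu_\sigma=\frac{\E\big[\omega(|Z|/\sigma)\,\varphi(|Z|/\sigma,\,Z/|Z|)\big]}{w_Z(\sigma)} .
\]
For $0<\alpha<2$, let $\pi_\alpha$ be the probability measure proportional to $\omega(r)r^{-\alpha-1}dr$, and let $\pi_2=\delta_0$. We call $Z$ \emph{$\alpha$-regular}, with angular measure $\Gamma$, if $\mu_\sigma\to\pi_\alpha\otimes\Gamma$ weakly as $\sigma\to\infty$.

This definition repackages standard notions. Let $T(\sigma)=\E|Z|^2\one\{|Z|\le\sigma\}$, so that $w_Z(\sigma)\asymp\Prob(|Z|>\sigma)+T(\sigma)/\sigma^2$. Karamata's relations between tails and truncated moments~\cite[VIII.9]{Feller} give the following equivalences.
\begin{itemize}
\item For $\alpha<2$, $\alpha$-regularity is multivariate regular variation: conditionally on $|Z|>\sigma$, the pair $(|Z|/\sigma,Z/|Z|)$ converges in law to $\alpha r^{-\alpha-1}dr\otimes\Gamma$ on $r>1$.
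\item The radial marginal of $\mu_\sigma$ tends to $\delta_0$ iff $\sigma^2\Prob(|Z|>\sigma)/T(\sigma)\to0$, iff $T$ is slowly varying.
\item The radial marginal tends to $\delta_\infty$ iff that ratio tends to $\infty$, iff $\Prob(|Z|>\sigma)$ is slowly varying.
\end{itemize}

We also need two facts from~\cite[Theorems 1.4.1 and 1.5.6]{BGT}. If $h>0$ is measurable and $h(\lambda\sigma)/h(\sigma)$ has a positive finite limit for every $\lambda>0$, then the limit is $\lambda^\gamma$ for some $\gamma$. One says that $h$ is regularly varying with index $\gamma$, and slowly varying if $\gamma=0$. If $\gamma<0$, Potter's bound gives $h(b)/h(a)\le2(b/a)^{\gamma/2}$ for all sufficiently large $a\le b$.

The function $e_\lambda(r)=\omega(\lambda r)/\omega(r)$, for $\lambda>0$, is continuous on $[0,\infty]$, with $e_\lambda(0)=\lambda^2$ and $e_\lambda(\infty)=1$. We set $e_0=0$. A change of variables gives $\int e_\lambda\,d\pi_\alpha=\lambda^\alpha$. Moreover,
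\begin{equation}\label{eq:unique}
\text{a finite measure $\pi$ on $[0,\infty]$ is determined by the integrals }\textstyle\int e_\lambda\,d\pi,\ \lambda>0 .
\end{equation}
Indeed, with $t=\lambda^2$ the integral is $\pi\{\infty\}+t\,\pi\{0\}+\int_{(0,\infty)}(1-e^{-tr^2/2})\,\pi(dr)/\omega(r)$, and this representation of a Bernstein function is unique~\cite[Theorem 3.2]{SSV}.

A layer $f$ \emph{retains the tail} if $w_{f(Z)}\asymp w_Z$. The upper bound is automatic by Eq.~\ref{eq:omega}. For $\alpha$-regular $Z$ we have $w_{f(Z)}/w_Z=\int e_{|f(\theta)|}(r)\,d\mu_\sigma\to\int|f|^\alpha d\Gamma$, so the condition says that $f$ is not $\Gamma$-almost everywhere zero.

\section{The population limit and the role of eccentricity}

We compute the limit in section~\ref{sec:limit} and prove the converse in section~\ref{sec:converse}. Section~\ref{sec:linear} determines when the ratio of the bandwidths matters, and section~\ref{sec:sample} returns to finite samples.

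\subsection{The limit for inputs of infinite variance}\label{sec:limit}

Let $\psi_\alpha(u)=|u|^\alpha\big(1-i\tan\frac{\pi\alpha}{2}\operatorname{sgn}u\big)$ for $\alpha\ne1$, and $\psi_1(u)=|u|+\frac{2i}{\pi}u\log|u|$. For layers $f,g$, and independent standard Gaussian vectors $s,t$ of the matching dimensions, define
\begin{equation}\label{eq:kappa}
\begin{aligned}
D(f,g)&=\E_{s,t}\Big|\int_S\big[\psi_\alpha(s\cdot f+t\cdot g)-\psi_\alpha(s\cdot f)-\psi_\alpha(t\cdot g)\big]\,d\Gamma\Big|^2,\\
\kappa_\alpha(f,g)&=\frac{D(f,g)}{\sqrt{D(f,f)\,D(g,g)}} .
\end{aligned}
\end{equation}
We say that $Z$ has \emph{extremes in two directions} if there are disjoint closed sets $S_1,S_2\subset S$ with $\liminf_{\sigma\to\infty}\mu_\sigma([0,\infty]\times S_i)>0$ for $i=1,2$.

\begin{theorem}\label{thm:main}
Let $\E|Z|^2=\infty$.
\begin{enumerate}
\item[(a)] If $Z$ is $\alpha$-regular, $0<\alpha\le2$, then for all tail-retaining layers $f,g$,
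\[
\lim_{\sigma\to\infty}\GC\big(f(Z)/\sigma,\ g(Z)/\sigma\big)=\kappa_\alpha(f,g).
\]
\item[(b)] If $\alpha<2$ in (a), then $\kappa_\alpha(f,g)=0$ iff $|f|\,|g|=0$ $\Gamma$-almost everywhere. Also, $\kappa_\alpha(f,g)=1$ iff $f$ and $g$ agree on the support of $\Gamma$ up to a linear isometry.
\item[(c)] Conversely, suppose that $Z$ has extremes in two directions and that $\E|Z|^\delta<\infty$ for some $\delta>0$. If $\GC(f(Z)/\sigma,g(Z)/\sigma)$ converges for all tail-retaining ReLU layers $f,g$ with at most two output units, then $Z$ is $\alpha$-regular for some $\alpha\in(0,2]$.
\end{enumerate}
\end{theorem}

\paragraph{\em Note.} For $\alpha=2$ we have $D(f,g)=4\|\int fg^T d\Gamma\|_F^2$, so $\kappa_2$ has the form of linear CKA. For $\alpha<2$, part (b) gives $\kappa_\alpha(f,2f)<1$, so the limit depends on the ratio of the bandwidths.

The two-direction condition holds for symmetric scalar inputs and for spherically symmetric inputs. It also holds for $d\ge2$ i.i.d.\ coordinates: take $S_i=\{|\theta_i|\ge0.9\}$, and restrict to an event of positive probability on which the other coordinates are bounded.

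\medskip
The proof starts with two lemmas, which show that mean-centering of $F$ can be omitted when the variance is infinite.

\begin{lemma}\label{lem:size}
For any distribution of $X\in\R^p$ and any $\sigma$,
\[
\frac{w_X(\sigma)}{2\sqrt{p+1}}\le h_X(\sigma)\le2w_X(\sigma).
\]
If $\E|X|^2=\infty$, then $\E\big[\|F(X/\sigma)\|\,W\big]=o\big(\sqrt{w_X(\sigma)}\big)$ for every square-integrable random variable $W\ge0$.
\end{lemma}

\begin{proof}
The number $h_X$ is the Hilbert--Schmidt norm of the positive operator $\E\,F\otimes F$, whose trace is $2w_X$. This gives the upper bound. Writing $\omega=\omega(|x|)$, the first $p+1$ coordinates of $F(x)$ have squared norm
\[
\omega^2+|x|^2e^{-|x|^2}\ge\omega\big(\omega+2(1-\omega)^2\big)\ge\omega/2 .
\]
The leading block of the operator, of order $p+1$, therefore has trace at least $w_X/2$. This gives the lower bound.

For the last claim, split at $|X|=R$ and use Eq.~\ref{eq:F} and the Cauchy--Schwarz inequality:
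\[
\E\big[\|F(X/\sigma)\|W\big]\le\frac R\sigma\,\E W+\sqrt{2w_X(\sigma)}\,\big(\E W^2\one\{|X|>R\}\big)^{1/2}.
\]
Since $\sigma^2w_X(\sigma)\to\infty$, it suffices to let $\sigma\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $U=F(X)$, with $X\in\R^p$, and let $\|\widetilde U-U\|_2\le\varepsilon\|U\|_2$. Then $|\Al(\widetilde U,V)-\Al(U,V)|\le24\sqrt{p+1}\,\varepsilon$ for every $V$.
\end{lemma}

\begin{proof}
We may assume that the claimed bound is below $1$. By Lemma~\ref{lem:size}, the kernels of $U$ and $\widetilde U$ differ in $L^2(\Prob\otimes\Prob)$ by at most
\[
\|\widetilde U-U\|_2\big(\|\widetilde U\|_2+\|U\|_2\big)\le3\varepsilon\|U\|_2^2=6\varepsilon w_X(1)\le12\sqrt{p+1}\,\varepsilon\,h_X(1).
\]
The kernel of $U$ has norm $h_X(1)$, and normalizing two vectors at most doubles their relative distance.
\end{proof}

\begin{corollary}\label{cor:center}
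If $X$ and $Y$ have infinite variance, then $\GC(X/a,Y/b)=\Al(F(X/a),F(Y/b))+o(1)$ as $a,b\to\infty$. This remains true if bounded random vectors are added to $X$ and $Y$ on the left side.
\end{corollary}

\begin{proof}
Centering moves $F(X/a)$ by $o(\sqrt{w_X(a)})$, by Lemma~\ref{lem:size} with $W=1$. A bounded addition moves it by $O(1/a)=o(\sqrt{w_X(a)})$. Apply Lemma~\ref{lem:perturb} to each argument in turn.
\end{proof}

A ReLU network with biases differs from its bias-free version by a bounded function, so Theorem~\ref{thm:main}(a) covers such networks too.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $k^\circ(x,x')=\E_s(e^{is\cdot x}-1)(e^{-is\cdot x'}-1)$, we have
\begin{equation}\label{eq:fourier}
[F(X),F(Y)]=\E_{s,t}\big|\E\,(e^{is\cdot X}-1)(e^{it\cdot Y}-1)\big|^2 .
\end{equation}
For $X=f(Z)/\sigma$ and $Y=g(Z)/\sigma$, the inner expectation is $w_Z(\sigma)\int\varphi_{s,t}\,d\mu_\sigma$, where
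\[
\varphi_{s,t}(r,\theta)=\frac{(e^{iru}-1)(e^{irv}-1)}{\omega(r)},\qquad u=s\cdot f(\theta),\quad v=t\cdot g(\theta).
\]
This function is bounded by $C(1+|s|)(1+|t|)$. It is continuous on $[0,\infty)\times S$, with value $-2uv$ at $r=0$. As $\pi_\alpha\{\infty\}=0$, its integral under $\mu_\sigma$ converges to its integral under $\pi_\alpha\otimes\Gamma$.

There is a constant $b_\alpha>0$ such that
\[
\int\varphi_{s,t}(r,\theta)\,\pi_\alpha(dr)=-b_\alpha\big[\psi_\alpha(u+v)-\psi_\alpha(u)-\psi_\alpha(v)\big].
\]
This is immediate for $\alpha=2$. For $\alpha<2$, write
\[
(e^{iru}-1)(e^{irv}-1)=(e^{ir(u+v)}-1)-(e^{iru}-1)-(e^{irv}-1).
\]
The integral $\int_0^\infty(e^{iru}-1-iru\one\{r\le1\})\,r^{-\alpha-1}dr$ is a negative multiple of $\psi_\alpha(u)$ plus a linear function of $u$~\cite[Lemma 14.11]{Sato}, and the linear terms cancel.

Dominated convergence in $(s,t)$ now gives
\begin{equation}\label{eq:hsiclimit}
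[F(f(Z)/\sigma),F(g(Z)/\sigma)]\,/\,w_Z(\sigma)^2\longrightarrow b_\alpha^2\,D(f,g).
\end{equation}
Tail retention and Lemma~\ref{lem:size} show that $D(f,f)$ and $D(g,g)$ are positive. Corollary~\ref{cor:center} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\nu$ be the measure $r^{-\alpha-1}dr\,\Gamma(d\theta)$ on points $z=r\theta$. The maps $F\circ f$ and $F\circ g$ are square-integrable for $\nu$, and Eq.~\ref{eq:fourier} holds with $\nu$ in place of $\Prob$. Hence $\kappa_\alpha(f,g)$ is the alignment $\Al(F\circ f,F\circ g)$ computed under $\nu$. Both ``if'' statements follow.

If $\kappa_\alpha=0$, the operator $\int F(f)\otimes F(g)\,d\nu$ vanishes. Its first entry is $\int\omega(|f|)\omega(|g|)\,d\nu$, so $|f||g|=0$ almost everywhere.

If $\kappa_\alpha=1$, the two kernels are proportional. By continuity,
\[
k^\circ\big(rf(\theta),rf(\theta')\big)=c\,k^\circ\big(rg(\theta),rg(\theta')\big)
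\]
for all $r>0$ and all $\theta,\theta'$ in the support of $\Gamma$. Taking $\theta=\theta'$ with $f(\theta)\ne0$ and letting $r\to\infty$ gives $c=1$. Dividing by $r^2$ and letting $r\to0$ gives $f(\theta)\cdot f(\theta')=g(\theta)\cdot g(\theta')$, which is the required isometry.
\end{proof}

\subsection{Convergence of CKA forces regular variation}\label{sec:converse}

The difficulty in the converse is that CKA is a ratio of quantities that are quadratic in the distribution. We extract linear information by comparing units that are never active on the same input.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Scalar ReLU layers form a vector lattice that interpolates arbitrary values at any two points of $S$. They are therefore dense in $C(S)$, by the lattice form of the Stone--Weierstrass theorem. Given a continuous $u\ge0$, approximate $u-\varepsilon$ within $\varepsilon$ and take the positive part. This shows that $u$ is a uniform limit of ReLU layers lying between $0$ and $u$.

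Let $\mathcal G_i$ be the set of nonnegative scalar ReLU layers that are positive on $S_i$ and vanish on a neighborhood of $S_{3-i}$. Put $\mathcal G=\mathcal G_1\cup\mathcal G_2$. All members of $\mathcal G$ retain the tail, by Eq.~\ref{eq:omega}. Call $f\in\mathcal G_1$ and $g\in\mathcal G_2$ \emph{partners} if $fg\equiv0$. By the approximation just described, each $\mathcal G_i$ is nonempty, and any two of its members have a common partner. We abbreviate $w_{f(Z)}$, $m_{f(Z)}$, $h_{f(Z)}$ to $w_f$, $m_f$, $h_f$.

\smallskip\noindent\emph{Step 1: each $h_f$ is regularly varying.}
Let $f,g$ be partners, and let $y=(f,g)$ be the two-unit layer that they form. Its values lie on the coordinate axes, and $k^\circ((a,0),(0,b))=\omega(a)\omega(b)$. Hence
\[
h_y^2=h_f^2+h_g^2+2m_fm_g,\qquad [F(f(Z)/\sigma),F(y(Z)/\sigma)]=h_f^2 .
\]
The alignments of $f$ and $g$ with $y$ are thus $h_f/h_y$ and $h_g/h_y$. They converge, by hypothesis and Corollary~\ref{cor:center}. Their limits are positive, because $h_f\asymp h_g\asymp h_y\asymp w_Z$. Consequently,
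\begin{equation}\label{eq:ratios}
\frac{h_f}{h_g}\ \text{has a limit in }(0,\infty),\qquad
\frac{m_fm_g}{h_fh_g}\ \text{has a limit in }[0,\infty).
\end{equation}
The layer $f/\lambda$ is also a partner of $g$, and $h_{f/\lambda}(\sigma)=h_f(\lambda\sigma)$. So $h_f(\lambda\sigma)/h_f(\sigma)$ has a positive finite limit for each $\lambda$, and likewise for $g$. Every $h_f$ with $f\in\mathcal G$ is therefore regularly varying. All are comparable to $w_Z$, so they share one index, $-\alpha$.

Since $\sigma^2w_Z(\sigma)$ is nondecreasing, $\alpha\le2$. Since $\delta<2$, we have $w_Z(\sigma)\le\sigma^{-\delta}\E|Z|^\delta$, and so $\alpha\ge\delta>0$.

\smallskip\noindent\emph{Step 2: each $w_f$ is regularly varying with index $-\alpha$.}
Let $v(\sigma)=\sigma^2w_f(\sigma)$, which is nondecreasing. The last identity in Eq.~\ref{eq:omega} gives
\begin{equation}\label{eq:increment}
\Delta(\sigma):=v(\sigma)-v(\sigma/\sqrt2)=\tfrac12\sigma^2m_f(\sigma).
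\end{equation}

Suppose first that $\alpha<2$. Then $v$ is comparable to $\sigma^2h_f$, which has positive index. So there is a fixed $n$ with $v(2^{-n/2}\sigma)\le v(\sigma)/2$ for large $\sigma$. Also, $\Delta(2^{-j/2}\sigma)\le2^j\Delta(\sigma)$ by Eq.~\ref{eq:omega}. Telescoping gives $v(\sigma)/2\le2^n\Delta(\sigma)$. As $m_f\le w_f$, we conclude that $m_f\asymp w_f\asymp h_f$.

The same holds for a partner $g$, so the second limit in Eq.~\ref{eq:ratios} is positive. Comparing that limit for $f$ and for $f/\lambda$ shows that $m_f$ is regularly varying, necessarily with index $-\alpha$. For any $n$,
\[
\frac{v(\sigma)}{\Delta(\sigma)}=\sum_{j=0}^{n-1}\frac{\Delta(2^{-j/2}\sigma)}{\Delta(\sigma)}+\frac{v(2^{-n/2}\sigma)}{\Delta(\sigma)} .
\]
Put $\tau=2^{-(2-\alpha)/2}<1$. The $j$th summand tends to $\tau^j$. Since $v\asymp\Delta$, the last term has upper limit at most $C\tau^n$. Hence $v/\Delta\to1/(1-\tau)$, which proves the claim.

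Now suppose that $\alpha=2$, so that $\ell(\sigma)=\sigma^2h_f(\sigma)$ is slowly varying. The second coordinate of $F(x)$, for scalar $x$, has square $x^2e^{-x^2}\ge2\omega-4\omega^2$. The corresponding diagonal entry of $\E\,F\otimes F$ gives $h_f\ge2w_f-4m_f$. With Lemma~\ref{lem:size}, this yields
\[
\ell\le2v\le\ell+8\Delta,\qquad v\le3\ell .
\]
Fix $n$ and put $\sigma_j=2^{j/2}\sigma$. Since $\sum_{j=1}^n\Delta(\sigma_j)\le v(\sigma_n)$, some $j\in\{1,\dots,n\}$ has $\Delta(\sigma_j)\le3\ell(\sigma_n)/n$. For that $j$,
\[
\ell(\sigma)\le2v(\sigma)\le2v(\sigma_j)\le\ell(\sigma_j)+24\,\ell(\sigma_n)/n .
\]
Divide by $\ell(\sigma)$, let $\sigma\to\infty$, and then let $n\to\infty$. We obtain $2v/\ell\to1$, which again proves the claim.

\smallskip\noindent\emph{Step 3: all ratios $w_f/w_g$ converge.}
Apply the construction of section~\ref{sec:tails} to the nonnegative scalar $f(Z)$. The integral of $e_\lambda$ under the resulting measure is $w_f(\sigma/\lambda)/w_f(\sigma)$, which tends to $\lambda^\alpha$. By compactness and Eq.~\ref{eq:unique}, $f(Z)$ is $\alpha$-regular. Eq.~\ref{eq:hsiclimit}, applied to this input and the identity layer, shows that $h_f/w_f$ has a positive limit. By Eq.~\ref{eq:ratios}, $w_f/w_g$ has a positive finite limit for partners. Passing through common partners extends this to all $f,g\in\mathcal G$.

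\smallskip\noindent\emph{Step 4: $\mu_\sigma$ converges.}
Fix $f_0\in\mathcal G_1$. The measures $\widetilde\mu_\sigma=(w_Z/w_{f_0})\,\mu_\sigma$ have masses bounded away from $0$ and $\infty$. Let $\mu,\mu'$ be any two subsequential limits. For each $\lambda>0$,
\[
\mu(\{\infty\}\times S)\le\int e_\lambda\,d\mu\le\limsup_{\sigma\to\infty}\frac{w_Z(\sigma/\lambda)}{w_{f_0}(\sigma)}\le C\lambda^\alpha .
\]
So $\mu$ has no mass at $r=\infty$, and neither does $\mu'$.

For bounded Borel $u\ge0$ on $S$, put $I_\mu(u)=\int e_{u(\theta)}(r)\,d\mu$. If $u\in\mathcal G$, the integrand is bounded and is continuous for $r<\infty$. Thus $I_\mu(u)=\lim w_u/w_{f_0}$, and Steps 2 and 3 give
\begin{equation}\label{eq:homog}
I_\mu(\lambda u)=\lambda^\alpha I_{\mu'}(u)\qquad\text{for all }\lambda>0 .
\end{equation}
This identity is preserved under bounded pointwise limits of $u$. It therefore holds for every continuous $u\ge0$ that vanishes near $S_2$, since $u+\varepsilon f_0$ is a uniform limit of members of $\mathcal G_1$. It then holds for $u=\one_B$, where $B$ is compact and disjoint from $S_2$. In that case it reads
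\[
\int_{[0,\infty)\times B}e_\lambda\,d\mu=\lambda^\alpha\,\mu'([0,\infty)\times B).
\]
Both sides are finite measures in $B$, so they agree on all Borel subsets of $S\setminus S_2$. The same argument applies to $S\setminus S_1$, and these two sets cover $S$.

By Eq.~\ref{eq:unique}, $\mu$ is the product of $\pi_\alpha$ and the angular marginal of $\mu'$. Holding $\mu'$ fixed shows that there is only one subsequential limit. Normalizing its mass gives $\mu_\sigma\to\pi_\alpha\otimes\Gamma$.
\end{proof}

\subsection{When the ratio of the bandwidths matters}\label{sec:linear}

The theorem of~\cite{Alvarez} allows one kernel to be held fixed, or the two bandwidths to grow at unrelated rates. For populations, these limits behave as follows. No regularity of the tails is assumed in this section.

\begin{theorem}\label{thm:linear}
Let $L$ be a fixed kernel whose feature vector $V$ is nonconstant and square-integrable. As $\sigma\to\infty$, the population CKA between $L$ and the Gaussian kernel of $X$ tends to the CKA between $L$ and the linear kernel of $X$ if $\E|X|^2<\infty$. It tends to $0$ otherwise.

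Moreover, $\GC(X/a,Y/b)$ has a positive limit as $a,b\to\infty$ independently if and only if $X$ and $Y$ have finite variance and $\operatorname{Cov}(X,Y)\ne0$.
\end{theorem}

\begin{proof}
If $\E|X|^2<\infty$, then $\|\sigma F(X/\sigma)-X\|_2\to0$ by Eq.~\ref{eq:F} and dominated convergence. The normalized centered kernels then converge in $L^2(\Prob\otimes\Prob)$. This gives the linear limit, for one Gaussian kernel or for two.

If $\E|X|^2=\infty$, the numerator of CKA is at most $\big(\E\|F(X/\sigma)\|\,\|V-\E V\|\big)^2=o(w_X)$, by Lemma~\ref{lem:size}. The centered Gaussian kernel has norm at least $h_X-\|\E F(X/\sigma)\|^2\ge cw_X$. So CKA tends to $0$. In particular, for each $b$ there is an $a\ge b$ with $\GC(X/a,Y/b)\le1/b$, which excludes a positive joint limit.
\end{proof}

One could ask for much less: that a representation become fully aligned with itself at twice the bandwidth. This happens only at the two ends of the range of tail behavior.

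\begin{theorem}\label{thm:doubling}
For any nonconstant $X\in\R^p$, we have $\GC(X/\sigma,X/(2\sigma))\to1$ if and only if either $\E|X|^2\one\{|X|\le\sigma\}$ or $\Prob(|X|>\sigma)$ is slowly varying.
\end{theorem}

For scalar $X$, the first alternative characterizes the domain of attraction of the normal law~\cite[XVII.5]{Feller}. The proof of Theorem~\ref{thm:doubling} is in Appendix~\ref{app:doubling}.

\paragraph{\em Note.} That proof also identifies the case ``$\alpha=0$''. If $|X|$ and $|Y|$ have slowly varying tails, then, as $a,b\to\infty$,
\begin{equation}\label{eq:chi}
\GC(X/a,Y/b)=\frac{\Prob(|X|>a,\ |Y|>b)^2}{\Prob(|X|>a)\,\Prob(|Y|>b)}+o(1).
\end{equation}
Large-bandwidth Gaussian CKA thus ranges from linear CKA at $\alpha=2$ to a squared tail-dependence coefficient at $\alpha=0$. Applied to a symmetric scalar input with slowly varying tail, Eq.~\ref{eq:chi} also shows that the moment condition in Theorem~\ref{thm:main}(c) cannot be dropped.

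\subsection{Finite samples: a plateau below the eccentricity}\label{sec:sample}

Draw $N$ independent examples. Let $\CKA_{G(\sigma)}$ and $\CKA_{\rm lin}$ be the sample values of Gaussian and linear CKA. As in~\cite{Alvarez}, the Gaussian bandwidths are $\hat d_X\sigma$ and $\hat d_Y\sigma$, where the hats denote sample median distances. The eccentricity $\rho_N$ is the larger of the two ratios of sample diameter to sample median distance.

\begin{theorem}\label{thm:sample}
Let $Z$ be $\alpha$-regular with $0<\alpha<2$, and let $X=f(Z)$, $Y=g(Z)$ for tail-retaining layers $f,g$. Suppose that $|X-X'|$ and $|Y-Y'|$ have unique positive medians, and scale $f,g$ so that both medians equal $1$. Then, for any deterministic sequences $\sigma_N\to\infty$ and $\varepsilon_N\downarrow0$:
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{\sigma_N\le\sigma\le\varepsilon_N\rho_N}\big|\CKA_{G(\sigma)}-\kappa_\alpha(f,g)\big|\to0$ in probability;
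\item[(b)] $\displaystyle\sup_{\sigma\ge\rho_N/\varepsilon_N}\big|\CKA_{G(\sigma)}-\CKA_{\rm lin}\big|\to0$ in probability;
\item[(c)] $\CKA_{\rm lin}$ converges in law to
\[
\Lambda=\frac{\big\|\sum_j f(\zeta_j)g(\zeta_j)^T\big\|_F^2}{\big\|\sum_j f(\zeta_j)f(\zeta_j)^T\big\|_F\,\big\|\sum_j g(\zeta_j)g(\zeta_j)^T\big\|_F},
\]
where $(\zeta_j)$ is a Poisson process with intensity $r^{-\alpha-1}dr\,\Gamma(d\theta)$.
\end{enumerate}
\end{theorem}

An empty supremum is read as $0$. The proof, in Appendix~\ref{app:sample}, shows that $\rho_N=N^{1/\alpha+o(1)}$ in probability. The plateau in (a) therefore spans about $\alpha^{-1}\log_2N$ octaves.

Whenever $\Lambda\ne\kappa_\alpha$ almost surely, the transition to linear CKA occurs at bandwidths of exactly the order $\rho_N$. For such data this proves what the experiments of~\cite{Alvarez} suggested, that the transition does not occur much below the eccentricity.

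Heavy tails are essential for that conclusion. With finite variance, the bound $\|aF(x/a)-x\|\le\min(2|x|,|x|^2/a)$ and the law of large numbers give (b) over all $\sigma\ge\sigma_N$, however slowly $\sigma_N$ grows.

\section{Analytical illustration}

\paragraph{\em Mixing two Cauchy features.}
Let $Z=(\xi_1,\xi_2)$ have independent standard Cauchy coordinates. It is $1$-regular, with $\Gamma$ uniform on the four axis directions. Take
\[
X=\xi_1,\qquad Y=\lambda\xi_1+(1-\lambda)\xi_2,\qquad 0<\lambda<1 .
\]
Both are standard Cauchy, so median scaling assigns them equal bandwidths.

The integral in Eq.~\ref{eq:kappa} equals $\frac12(|s+\lambda t|-|s|-\lambda|t|)=-\min(|s|,\lambda|t|)\,\one\{st<0\}$. Hence $D(f,g)=\frac12\E\min(s^2,\lambda^2t^2)$, and similarly $D(f,f)=D(g,g)=\frac12\E\min(s^2,t^2)$. Integration in polar coordinates gives
\[
\kappa_1=\frac{\lambda^2\arctan(1/\lambda)+\arctan\lambda-\lambda}{\pi/2-1}.
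\]

In Theorem~\ref{thm:sample}(c), the sums of squares along the two axes are independent positive $\frac12$-stable variables. Each is distributed as a fixed multiple of the inverse square of a standard Gaussian. Their ratio is therefore the square of a standard Cauchy variable $\xi$, and
\[
\Lambda\overset{d}{=}\frac{\lambda^2}{\lambda^2+(1-\lambda)^2\xi^2}.
\]
For $\lambda=\frac12$ this is the arcsine law. Table~\ref{tab:cauchy} evaluates these formulas. The plateau estimates a population quantity consistently, while linear CKA ranges over almost all of $[0,1]$ no matter how large the sample is.

\begin{table}[h]
\centering
\caption{The two orders of limits for mixed Cauchy features.}\label{tab:cauchy}
\begin{tabular}{cccc}
\toprule
$\lambda$ & plateau $\kappa_1$ & median of $\Lambda$ & central $90\%$ range of $\Lambda$\\
\midrule
$1/4$ & $0.136$ & $0.1$ & $[0.001,\ 0.947]$\\
$1/2$ & $0.421$ & $0.5$ & $[0.006,\ 0.994]$\\
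$3/4$ & $0.727$ & $0.9$ & $[0.053,\ 0.999]$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\em An input with no limit.}
Let $\Prob(Z=2^n)=\Prob(Z=-2^n)=2^{-n-1}$ for $n\ge1$. This input is symmetric, and its tail is within a constant factor of the Cauchy tail, but the tail is not regularly varying. By Theorem~\ref{thm:main}(c), there are two ReLU layers whose Gaussian CKA has no large-bandwidth limit.

\section{Conclusions}

The agreement of Gaussian and linear CKA at large bandwidths passes from samples to populations when the variance is finite. For regularly varying inputs of index $\alpha<2$, the population limit instead measures how two layers respond to extreme inputs. Under the hypotheses of Theorem~\ref{thm:main}(c), the measures $\kappa_\alpha$, $0<\alpha\le2$, are the only possible limits that exist across ReLU layers.

In heavy-tailed samples, the eccentricity separates two regimes. Large bandwidths well below it estimate $\kappa_\alpha$ consistently. Bandwidths well above it reproduce linear CKA, whose value is dominated by the most extreme examples.

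\section{Future Work}

We do not know whether the two-direction condition can be removed from Theorem~\ref{thm:main}(c). The basic open case is a nonnegative scalar $X$: if $\GC(X/\sigma,X/(\lambda\sigma))$ converges for every $\lambda>0$, must $w_X$ be regularly varying? Theorem~\ref{thm:doubling} gives a positive answer when the limit at $\lambda=2$ equals $1$. Our results also keep the dimensions fixed. It remains to determine how much of the plateau survives when the layer widths grow with $N$.

\begin{thebibliography}{99}\small
\bibitem{Alvarez} S.~A. Alvarez, ``Gaussian RBF centered kernel alignment (CKA) in the large bandwidth limit,'' arXiv:2112.09305, 2021.
\bibitem{Alvarez26} S.~A. Alvarez, ``Data eccentricity, asymptotics of Gaussian RBF reproducing kernel Hilbert space, and kernel PCA,'' arXiv:2607.21823, 2026.
\bibitem{Amblard} P.-O. Amblard et al., ``Mesures d'ind\'ependance dans des rkHs en limite plate,'' GRETSI, 2022.
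\bibitem{Barthelme} S. Barthelm\'e and K. Usevich, ``Spectral properties of kernel matrices in the flat limit,'' \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.
\bibitem{Basrak} B. Basrak, R.~A. Davis, and T. Mikosch, ``A characterization of multivariate regular variation,'' \emph{Ann. Appl. Probab.} 12, 2002.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.
\bibitem{Broadhead} K. Broadhead and D. Cooley, ``A vector space approach to heavy tailed analysis,'' arXiv:2607.18505, 2026.
\bibitem{Cortes} C. Cortes, M. Mohri, and A. Rostamizadeh, ``Algorithms for learning kernels based on centered alignment,'' \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{Davari} M. Davari, S. Horoi, A. Natik, G. Lajoie, G. Wolf, and E. Belilovsky, ``Reliability of CKA as a similarity measure in deep learning,'' ICLR, 2023.
\bibitem{DavisResnick} R.~A. Davis and S.~I. Resnick, ``Limit theory for the sample covariance and correlation functions of moving averages,'' \emph{Ann. Statist.} 14, 1986.
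\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.
\bibitem{Feuerverger} A. Feuerverger, ``A consistent test for bivariate dependence,'' \emph{Int. Statist. Rev.} 61, 1993.
\bibitem{Gretton} A. Gretton, O. Bousquet, A. Smola, and B. Sch\"olkopf, ``Measuring statistical dependence with Hilbert--Schmidt norms,'' ALT, 2005.
\bibitem{KimKokoszka} M. Kim and P. Kokoszka, ``Extremal correlation coefficient for functional data,'' arXiv:2405.17318, 2024.
\bibitem{Kornblith} S. Kornblith, M. Norouzi, H. Lee, and G. Hinton, ``Similarity of neural network representations revisited,'' ICML, 2019.
\bibitem{Resnick} S.~I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.
\bibitem{ST} G. Samorodnitsky and M.~S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
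\bibitem{SSV} R.~L. Schilling, R. Song, and Z. Vondra\v{c}ek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.
\bibitem{Sejdinovic} D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu, ``Equivalence of distance-based and RKHS-based statistics in hypothesis testing,'' \emph{Ann. Statist.} 41, 2013.
\bibitem{Szekely} G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov, ``Measuring and testing dependence by correlation of distances,'' \emph{Ann. Statist.} 35, 2007.
\bibitem{WanDavis} P. Wan and R.~A. Davis, ``Threshold selection for multivariate heavy-tailed data,'' arXiv:1707.00464, 2017.
\end{thebibliography}

\appendix
\section{Supplementary proofs}

\subsection{Proof of Theorem~\ref{thm:doubling}}\label{app:doubling}

If $X$ has finite variance, both sides of the equivalence hold, by the proof of Theorem~\ref{thm:linear}. Assume that the variance is infinite, and form $\mu_\sigma$ from $X$. For $j=1,2$, let
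\[
Q_j\big((r,\theta),(r',\theta')\big)=\frac{k^\circ(r\theta/j,\ r'\theta'/j)}{\sqrt{\omega(r)\omega(r')}} .
\]
These kernels are bounded by $2$. By Eq.~\ref{eq:F}, $F(r\theta/j)/\sqrt{\omega(r)}\to\sqrt2\,\theta/j$ uniformly as $r\to0$. So they extend continuously to all finite radii, including zero.

By Corollary~\ref{cor:center}, $\GC(X/\sigma,X/(2\sigma))$ differs by $o(1)$ from the cosine between $Q_1$ and $Q_2$ in $L^2(\mu_\sigma\otimes\mu_\sigma)$. The norms are $\|Q_j\|=h_X(j\sigma)/w_X(\sigma)\asymp1$.

\paragraph{\em Sufficiency.}
If the truncated second moment is slowly varying, then $\mu_\sigma$ concentrates at $r=0$, where $Q_1=4Q_2$. The cosine therefore tends to $1$.

If the tail is slowly varying, then $r,r'\to\infty$ in $\mu_\sigma\otimes\mu_\sigma$-probability. The event that $r>2$ and $r/2\le r'\le2r$ has probability at most
\[
\sup_{x>2\sigma}\Prob(x/2\le|X|\le2x)\,/\,w_X(\sigma).
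\]
This tends to $0$, because the numerator is $o(\Prob(|X|>x))$ and $\Prob(|X|>x)\le Cw_X(\sigma)$. So $|r\theta-r'\theta'|\to\infty$ in probability as well, and both $Q_j$ tend to $1$ in $L^2$. The cosine again tends to $1$.

In this second case, $\one\{r>1,r'>1\}/\sqrt{\omega(r)\omega(r')}$ also tends to $1$ in $L^2$. Thus $k^\circ(X/\sigma,X'/\sigma)$ differs from $\one\{|X|>\sigma\}\one\{|X'|>\sigma\}$ by $o(w_X(\sigma))$ in $L^2(\Prob\otimes\Prob)$. This proves Eq.~\ref{eq:chi}.

\paragraph{\em Necessity.}
Suppose that the cosine tends to $1$. We first show that every subsequential limit $\mu$ of $\mu_\sigma$ is carried by a single radius in $[0,\infty]$.

Pass to a further subsequence on which $\|Q_1\|/\|Q_2\|\to c$. Then $\|Q_1-cQ_2\|\to0$. By continuity and weak convergence, $Q_1=cQ_2$ at every pair of points of the support of $\mu$ that have finite radii. On the diagonal, this says that
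\[
c=\frac{\omega(r)}{\omega(r/2)}=1+e^{-r^2/8}+e^{-r^2/4}+e^{-3r^2/8}.
\]
The right side is strictly decreasing and exceeds $1$. So at most one finite radius occurs, and if one does, then $c>1$.

In that case $\mu$ has no mass at $r=\infty$. Indeed, put $x=r\theta$ and $x'=r'\theta'$. Uniformly over $r,r'>R$, as $R\to\infty$,
\[
Q_1-cQ_2=1+k(x,x')-c\big(1+k(x/2,x'/2)\big)+o(1)\le1-c+o(1).
\]
Positive mass at infinity would thus contradict $\|Q_1-cQ_2\|\to0$.

Now let $\beta(\sigma)=m_X(\sigma)/w_X(\sigma)=\int\omega\,d\mu_\sigma\in[0,1]$. By Eq.~\ref{eq:omega} and the concentration just proved,
\[
\beta(\sigma/\sqrt2)=\frac{\int\omega(2-\omega)^2\,d\mu_\sigma}{\int(2-\omega)\,d\mu_\sigma}=\beta(\sigma)\big(2-\beta(\sigma)\big)+o(1).
\]
Equivalently, $\beta(\sqrt2\,\sigma)=M(\beta(\sigma))+o(1)$, where $M(b)=1-\sqrt{1-b}$. The map $M$ is continuous and increasing on $[0,1]$, and $M(b)<b$ on $(0,1)$.

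Suppose that $\beta$ does not tend to $1$. For every small $\varepsilon>0$, there are then arbitrarily large $\sigma_0$ with $\beta(\sigma_0)\le1-\varepsilon$. Let $\eta>0$ be the minimum of $b-M(b)$ on $[\varepsilon,1-\varepsilon]$. Choose such a $\sigma_0$ beyond which the $o(1)$ term is smaller than $\eta/2$.

Along the sequence $2^{n/2}\sigma_0$, the value of $\beta$ falls by at least $\eta/2$ per step until it enters $[0,\varepsilon]$, and it then stays there. Between successive terms we have $\beta(\lambda\sigma)\le2\beta(\sigma)$ for $1\le\lambda\le\sqrt2$, by Eq.~\ref{eq:omega}. Hence $\limsup\beta\le2\varepsilon$, and so $\beta\to0$.

The radial marginal of $\mu_\sigma$ therefore tends to $\delta_0$ or to $\delta_\infty$. By section~\ref{sec:tails}, these are the two stated alternatives. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Write $w=w_Z$, which is regularly varying with index $-\alpha$. For large $N$, define $a_N$ by $Nw(a_N)=1$, so that $a_N=N^{1/\alpha+o(1)}$. The sample medians tend to $1$, by the law of large numbers for $U$-statistics.

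\paragraph{\em Part (c).}
Away from the origin, $N\,\Prob(Z/a_N\in\cdot)$ converges to a positive multiple of $r^{-\alpha-1}dr\,\Gamma(d\theta)$. Hence the points $Z_i/a_N$ converge in law to a Poisson process with that intensity~\cite[Proposition 3.21]{Resnick}. The multiple only dilates the process, which does not affect $\Lambda$.

The points with $|Z_i|\le\eta a_N$, where $\eta\le1$, contribute at most $C\mu_{a_N}\{r\le\eta\}$ to the expectation of $\sum|Z_i/a_N|^2$. This bound tends to $C\pi_\alpha[0,\eta]$, which vanishes as $\eta\to0$. It follows that the three matrices $a_N^{-2}\sum X_iY_i^T$, $a_N^{-2}\sum X_iX_i^T$, $a_N^{-2}\sum Y_iY_i^T$ converge jointly to the corresponding Poisson sums. The last two sums are almost surely nonzero, because $\{f\ne0\}$ and $\{g\ne0\}$ have infinite intensity.

It remains to remove the sample means. On the event $\max|Z_i|\le Ra_N$,
\[
\frac{\sqrt N\,|\bar X|}{a_N}\le\frac{C_R}{\sqrt N}\sum_{i}\|F(Z_i/a_N)\| .
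\]
The right side has expectation $o(\sqrt{Nw(a_N)})=o(1)$, by Lemma~\ref{lem:size}. Since $\max|Z_i|/a_N$ is tight, $N|\bar X|^2/a_N^2\to0$ in probability, and likewise for $Y$. This proves (c).

The variable $\max|X_i|/a_N$ also converges in law to a positive finite limit. The sample diameter lies between $\max|X_i|-|X_1|$ and $2\max|X_i|$, and the same holds for $Y$. So $\log(\rho_N/a_N)$ is tight. Replacing $\varepsilon_N$ by $\sqrt{\varepsilon_N}$, it suffices to prove (a) and (b) with $a_N$ in place of $\rho_N$.

\paragraph{\em Part (b).}
Put $x_i=X_i/(\hat d_X\sigma)$, and take norms under the empirical measure. The following estimates hold in probability, uniformly over $\sigma\ge a_N/\varepsilon_N$.

We have $\max|x_i|\to0$, so Eq.~\ref{eq:F} gives $\|F(x)-x\|_2=o(\|x\|_2)$. The proof of (c) gives $|\bar x|=o(\|x\|_2)$. Hence the centered Gaussian features and the centered linear features are both within $o(\|F(x)\|_2)$ of $F(x)$. The same holds for $Y$, and Lemma~\ref{lem:perturb} gives (b).

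\paragraph{\em Part (a).}
Fix a small $\eta>0$. Consider the grid of those points $\tau_j=\varepsilon_Na_N(1+\eta)^{-j}$, $j\ge0$, that are at least $\sigma_N$. At a grid point $\tau$, put $U=F(X/\tau)$ and $V=F(Y/\tau)$. Each of the six random elements
\[
U\otimes U,\quad U\otimes V,\quad V\otimes V,\quad \sqrt{w(\tau)}\,U,\quad \sqrt{w(\tau)}\,V,\quad \omega(\eta|Z|/\tau)
\]
has second moment at most $Cw(\tau)$. By Chebyshev's inequality in Hilbert space, their sample means are all within $\eta w(\tau)$ of their expectations, except with probability $C/(\eta^2Nw(\tau))$. Potter's bound gives
\[
\sum_j\frac1{Nw(\tau_j)}=\sum_j\frac{w(a_N)}{w(\tau_j)}\le2\sum_j(\tau_j/a_N)^{\alpha/2}\le C_\eta\,\varepsilon_N^{\alpha/2}\longrightarrow0 .
\]
So, with probability tending to $1$, these estimates hold at every grid point. On that event, Eq.~\ref{eq:hsiclimit} and Lemma~\ref{lem:size} give the following bounds under the empirical measure, uniformly on the grid:
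\[
\Al(U,V)=\kappa_\alpha(f,g)+O(\eta)+o(1),\qquad
\|U\|_2^2\ge cw(\tau),\qquad
\|\bar U\|\le(\eta+o(1))\sqrt{w(\tau)} .
\]
The last two bounds hold for $V$ as well.

Any $\sigma\in[\sigma_N,\varepsilon_Na_N]$ has a grid point $\tau$ with $1\le\tau/\sigma\le1+\eta$. With probability tending to $1$, we then have $|\tau/(\hat d_X\sigma)-1|\le2\eta$ for all such $\sigma$. By Eqs.~\ref{eq:omega} and~\ref{eq:F},
\[
\big\|F\big(X_i/(\hat d_X\sigma)\big)-F(X_i/\tau)\big\|^2\le C\,\omega(\eta|Z_i|/\tau).
\]
The sample mean of the right side is at most $C\big(w(\tau/\eta)+\eta w(\tau)\big)\le C(\eta^\alpha+\eta)\,w(\tau)$, for large $N$.

The centered features that define $\CKA_{G(\sigma)}$ are therefore within relative distance $C(\eta^\alpha+\eta)^{1/2}+o(1)$ of $U$ and $V$. By Lemma~\ref{lem:perturb},
\[
|\CKA_{G(\sigma)}-\kappa_\alpha(f,g)|\le C(\eta^\alpha+\eta)^{1/2}+o(1)
\]
uniformly in $\sigma$, with $C$ independent of $\eta$. Letting $\eta\to0$ proves (a). \qed

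\end{document}
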